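\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\CP}{C_{\mathrm{P}}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\cinf}{\inf[q\mid\sigma]}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}

\title{Hidden Convexity at Positive Temperature,\\ Poincar\'e Inequality and Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

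\begin{document}

\maketitle

\begin{abstract}
Minimizing a quadratic function plus a convex function of the squared variables is a hidden convex problem when the quadratic function is block-signed. We study the Gibbs measures of such problems when the convex function is separable. They need not be log-concave, either in the variables or in their squares. We prove that the vector of absolute values nevertheless satisfies a Poincar\'e inequality, with constant at most the largest eigenvalue of the second moment matrix, in every dimension and at every temperature. This property characterizes block-signed quadratic functions. For bounded variables and Lipschitz convex terms, we deduce algorithms for sampling and for approximating the partition function. They are polynomial in the dimension, the Lipschitz constant of the energy (inverse temperature included) and the inverse accuracy. This extends the Jerrum--Sinclair theorem to continuous spins that need not have the Lee--Yang property. Without separability, the approximation problem is NP-hard. For bounded variables, we also obtain a positive temperature S-procedure for one strictly feasible diagonal quadratic constraint.
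\end{abstract}

\section{Introduction}

Convexity makes two different tasks tractable. A convex function can be minimized efficiently. Its Gibbs measure, being log-concave, has no bottleneck and can be sampled and integrated efficiently \cite{DFK,AK,KLS}. Hidden convexity, that is, the possibility of recasting a nonconvex problem as a convex one, is usually studied for the first task only (see the survey~\cite{Xia}). It is not clear that it should help with the second, because a reformulation that preserves minima has no reason to preserve volumes.

Chancelier and De~Lara~\cite{CDL} approach hidden convexity through the parallel between probability and optimization~\cite{AQV}, in which partial integration becomes the \emph{conditional infimum}. Their main application is the problem
\begin{equation}\label{eq:problem}
\min_{w\in\RR^n}\; q(w)+\phi(w_1^2,\dots,w_n^2),
\end{equation}
where $q$ is a possibly indefinite quadratic function and $\phi$ is convex. They show that the conditional infimum of $q$ given the squares is convex exactly when $q$ is \emph{block-signed}: after changing the signs of some variables, its linear and off-diagonal coefficients are all nonpositive. Problem~\eqref{eq:problem} is then a convex program in the squares. For centered Gaussian vectors, the same sign condition is known to characterize total positivity of the absolute values~\cite{KR81} and infinite divisibility of the squares~\cite{Bapat}.

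In this paper, we follow the parallel in the opposite direction, from optimization back to probability. Let $\phi(x)=\sum_i\phi_i(x_i)$ be separable and convex, and let the random vector $W$, with finite second moments, have a density proportional to $\exp(-\beta(q(w)+\phi(w_1^2,\dots,w_n^2)))$. Our main result (Theorem~\ref{th:main}) is that, if $q$ is block-signed, then $R=(|W_1|,\dots,|W_n|)$ satisfies
\begin{equation}\label{eq:intro}
\Var f(R)\;\le\;\lmax\bigl(\EE[WW^\top]\bigr)\;\EE\|\nabla f(R)\|^2
\end{equation}
for all Lipschitz functions $f$. There is no further dependence on the dimension, the temperature or the data. If $q$ is not block-signed, then for a suitable $\phi$ with bounded domain the best constant grows exponentially with~$\beta$. Thus the validity of~\eqref{eq:intro} for all $\beta$ and $\phi$ is equivalent to the convexity of the conditional infimum.

The measures covered by~\eqref{eq:intro} include the ferromagnetic $\varphi^4$ model on any finite graph, on both sides of its phase transition. The law of $W$ itself may have exponentially many wells, and the inequality says that the bottlenecks disappear once the signs are integrated out. Given the absolute values, the signs form a ferromagnetic Ising model, which can be sampled by the results of Jerrum and Sinclair~\cite{JS} and of Randall and Wilson~\cite{RW}. For bounded variables and Lipschitz functions $\phi_i$, we obtain in this way sampling and integration algorithms that are polynomial in $n$, in the Lipschitz constant of the exponent and in the inverse accuracy (Theorem~\ref{th:algorithm}). To our knowledge, both theorems are new.

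The proof of~\eqref{eq:intro} starts from the random walk representation of Brydges, Fr\"ohlich and Spencer~\cite{BFS}, for which convexity in the squares is the natural hypothesis. We use it to control how the system responds when one variable is pinned and moved. A one-dimensional inequality then turns this response into second moments, with no loss of constant. Finally, monotonicity reduces the Poincar\'e inequality to testing increasing functions against a single linear function. This last device has discrete predecessors in Nacu~\cite{Nacu} and, most closely, in the recent work of Feng, Guo and Zhang~\cite{FGZ} on the Ising random cluster model.

\medskip

We proceed as follows. Sect.~\ref{sec:gibbs} defines the Gibbs measures and relates them to the conditional infimum. Sect.~\ref{sec:cov} establishes the covariance inequalities, and Sect.~\ref{sec:poincare} proves the main theorem. Sect.~\ref{sec:sampling} gives the algorithms, and shows that separability cannot simply be dropped. Sect.~\ref{sec:S} treats the S-procedure, and Sect.~\ref{sec:conclusion} lists open questions. Appendix~\ref{app:grid} contains a discretization argument, and Appendix~\ref{app:recalls} states the classical results that we use.

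\section{Conditional infimum and Gibbs measures}\label{sec:gibbs}

We recall the block-signed form in~\S\ref{ss:block}, and introduce the Gibbs measures, with examples, in~\S\ref{ss:gibbs}.

We write $\|\cdot\|$ for the Euclidean norm, $e_1,\dots,e_n$ for the canonical basis and $\odot$ for the entrywise product. A function of several variables is \emph{increasing} if it is nondecreasing in each of them, and \emph{decreasing} if its opposite is increasing.

\subsection{Background on the block-signed form}\label{ss:block}

Let $q(w)=w^\top\Lambda w+\delta^\top w$, where $\Lambda$ is a symmetric $n\times n$ matrix and $\delta\in\RR^n$, and let $\sigma(w)=(w_1^2,\dots,w_n^2)$ be the square mapping. The conditional infimum of $q$ given $\sigma$ is
\[
\cinf(x)=\inf\{q(w):\sigma(w)=x\},\qquad x\in\RR^n_+ .
\]

\begin{definition}[{\cite[\S3.1 and Appendix~A]{CDL}}]\label{de:block}
The function $q$ is \emph{block-signed} if there is $\varepsilon\in\{-1,1\}^n$ such that $\varepsilon_i\delta_i\le0$ for all $i$ and $\varepsilon_i\varepsilon_j\Lambda_{ij}\le0$ for all $i\ne j$.
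\end{definition}

In that case the signs $\varepsilon$ minimize all the terms of $q$ at once. As observed in~\cite{CDL}, this gives the convex function
\begin{equation}\label{eq:cinf}
\cinf(x)=\sum_i\Lambda_{ii}x_i-\sum_{i\ne j}|\Lambda_{ij}|\sqrt{x_ix_j}-\sum_i|\delta_i|\sqrt{x_i}.
\end{equation}

\subsection{Definition and examples of Gibbs measures}\label{ss:gibbs}

\begin{definition}
A function $\phi$ is \emph{separable convex} if $\phi(x)=\sum_i\phi_i(x_i)$, with $\phi_i\colon\RR_+\to\RR\cup\{+\infty\}$ convex. For $\beta>0$ and such a $\phi$, we set $\cH=\beta(q+\phi\circ\sigma)$. The pair $(\beta,\phi)$ is \emph{admissible} if $0<\int(1+\|w\|^2)e^{-\cH(w)}dw<\infty$. The \emph{partition function} and the \emph{Gibbs measure} are then
\[
Z=\int_{\RR^n}e^{-\cH(w)}\,dw,\qquad \mu(dw)=Z^{-1}e^{-\cH(w)}\,dw .
\]
We denote by $W$ a random vector with law $\mu$, and set
\[
R=(|W_1|,\dots,|W_n|),\qquad G=\EE[WW^\top].
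\]
The \emph{Poincar\'e constant} $\CP(R)$ is the least $C\in[0,+\infty]$ such that $\Var f(R)\le C\,\EE\|\nabla f(R)\|^2$ for all Lipschitz functions $f\colon\RR^n\to\RR$.
\end{definition}

Passing from $W$ to $R$ sums over the signs, whereas the conditional infimum minimizes over them. Hence the density $\pi$ of $R$ satisfies, on $\RR_+^n$,
\begin{equation}\label{eq:sandwich}
e^{-\beta H}\le Z\pi\le 2^ne^{-\beta H},\qquad\text{where } H=(\cinf+\phi)\circ\sigma .
\end{equation}
A perturbation argument based on~\eqref{eq:sandwich} loses a factor $2^n$. The next example shows that one cannot appeal to log-concavity instead.

\begin{example}[No log-concavity]
Take $n=2$, $\beta=1$, $q(w)=-w_1w_2$, and let $\phi$ be $0$ on $[0,1]^2$ and $+\infty$ elsewhere. The densities of $W$, $R$ and $\sigma(W)$ are proportional to $e^{w_1w_2}$, $\cosh(r_1r_2)$ and $\cosh(\sqrt{x_1x_2})/\sqrt{x_1x_2}$ on their supports. Each is strictly log-convex along the positive diagonal.
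\end{example}

\begin{example}[Double wells]\label{ex:wells}
With $\phi_i(x)=(x-1)^2$ and $q$ block-signed, $\mu$ is a ferromagnetic $\varphi^4$ model, up to changes of signs. Already for $q=0$, the law of $W$ has $2^n$ wells, and its Poincar\'e constant is exponentially large in~$\beta$.
\end{example}

\begin{example}[Bounds on the variables]
If $\phi_i$ is $0$ on $[a_i^2,b_i^2]$ and $+\infty$ elsewhere, then $\mu$ is a possibly indefinite Gaussian weight restricted to $\{w:a_i\le|w_i|\le b_i \text{ for all } i\}$. The case $a_i=0$ is a box. The limit $a_i\uparrow b_i=1$ is the Ising model.
\end{example}

\section{Covariance inequalities for the absolute values}\label{sec:cov}

Throughout this section, $q$ is block-signed. We normalize the Gibbs measure in~\S\ref{ss:ferro}, and put the random walk representation in the form of a comparison principle in~\S\ref{ss:comparison}. We then bound the covariance of an increasing function of $R$, first with the linear term in~\S\ref{ss:linear}, and then with one coordinate of $R$ in~\S\ref{ss:coordinate}.

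\subsection{Ferromagnetic form and monotonicity}\label{ss:ferro}

Replacing $W$ by $\varepsilon\odot W$ changes neither $R$ nor the spectrum of $G$. After this substitution,
\begin{equation}\label{eq:ferro}
\mu(dw)\propto\exp\Bigl(\tfrac12w^\top Jw+h^\top w-V\bigl(\sigma(w)/2\bigr)\Bigr)dw,\qquad V(x)=\sum_iV_i(x_i),
\end{equation}
where $J_{ii}=0$, $J_{ij}=2\beta|\Lambda_{ij}|\ge0$ for $i\neq j$, the \emph{field} is $h_i=\beta|\delta_i|\ge0$, and the \emph{potentials} $V_i(x)=\beta\phi_i(2x)+2\beta\Lambda_{ii}x$ are convex. We work with two classes of potentials.
\begin{itemize}
\item A \emph{regular potential} is a convex $C^1$ function on $\RR_+$ that coincides, for large $x$, with a polynomial of degree exactly two.
\item A \emph{box potential} equals a smooth convex function on a compact interval of $(0,\infty)$ with nonempty interior, and equals $+\infty$ elsewhere.
\end{itemize}

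Given $R=r$, the vector $s$ of the signs of $W$ follows the Ising model with couplings $J_{ij}r_ir_j$ and fields $h_ir_i$. Let $\mathcal Z(r,h)$ be its partition function and $\langle\cdot\rangle_{r,h}$ its expectation. The density of $R$ is proportional to $\mathcal Z(r,h)e^{-V(\sigma(r)/2)}$. By the Griffiths inequalities (Appendix~\ref{app:recalls}), the entries of $G$ are nonnegative, and the functions
\begin{equation}\label{eq:griffiths}
r_i\langle s_i\rangle_{r,h}
\qquad\text{and}\qquad
\partial_{r_i}\log\mathcal Z(r,h)=\sum_jJ_{ij}r_j\langle s_is_j\rangle_{r,h}+h_i\langle s_i\rangle_{r,h}
\end{equation}
are nonnegative and increasing in $(r,h)$.

For $t\in\RR^n_+$, we write $\EE_{h,t}$ and $\Cov_{h,t}$ when $V$ is replaced by $V(\cdot+t)$ in~\eqref{eq:ferro}, and we set $m_i(h,t)=\EE_{h,t}W_i$. The following facts are classical.

\begin{lemma}\label{le:monotone}
Suppose that the potentials are regular, and let $h,t\in\RR^n_+$.
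\begin{enumerate}
\item Two increasing square integrable functions of $R$ have nonnegative covariance $\Cov_{h,t}$.
\item If $F$ is increasing with polynomial growth, then $\EE_{h,t}F(R)$ is increasing in $h$ and decreasing in $t$.
\item The function $m_i(h,t)$ is nonnegative, increasing in $h$ and decreasing in $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:griffiths}, the mixed derivatives $\partial_{r_i}\partial_{r_j}\log\mathcal Z$ are nonnegative, so Item~1 is the FKG inequality. Raising $h$ multiplies the density of $R$ by an increasing function of at most exponential growth, again by~\eqref{eq:griffiths}. Raising $t$ multiplies it by a positive decreasing function, because the $V_i$ are convex. Thus Item~2 follows from Item~1. Item~3 follows from Item~2 and~\eqref{eq:griffiths}, since $m_i(h,t)=\EE_{h,t}[R_i\langle s_i\rangle_{R,h}]$.
\end{proof}

\subsection{A comparison principle}\label{ss:comparison}

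Let $\mathcal C$ be the space of continuous functions $\Psi$ on $\RR^n_+$ such that
\[
\|\Psi\|_K=\sup_{t}e^{K(t_1+\dots+t_n)}|\Psi(t)|<\infty\qquad\text{for all }K>0 .
\]
The operators $S_i\Psi(t)=\int_0^\infty\Psi(t+ue_i)\,du$ commute, preserve nonnegativity, and have norm at most $1/K$ for $\|\cdot\|_K$. Therefore the series
\begin{equation}\label{eq:T}
T_{ij}=\sum_{k\ge0}\ \sum_{i=i_0,i_1,\dots,i_k=j}J_{i_0i_1}\cdots J_{i_{k-1}i_k}\,S_{i_0}\cdots S_{i_k}
\end{equation}
converges for every $K>\max_i\sum_jJ_{ij}$, and defines an operator on $\mathcal C$. Reversing the sequences shows that $T_{ij}=T_{ji}$. Moreover $T_{ij}\Psi(t)=\int\Psi(t+u)\,\nu_{ij}(du)$ for a nonnegative measure $\nu_{ij}$ on $\RR^n_+$ that depends only on $J$.

\begin{lemma}\label{le:comparison}
Let $D_i,\Psi_i\in\mathcal C$, with $D_i$ of class $C^1$, satisfy
\[
-\partial_iD_i-\sum_jJ_{ij}D_j\le\Psi_i,\qquad i=1,\dots,n .
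\]
Then $D_i\le\sum_jT_{ij}\Psi_j$ for all $i$. If the hypotheses are equalities, so are the conclusions.
\end{lemma}

\begin{proof}
Integrating along the half-line $t+\RR_+e_i$ gives $D_i\le S_i\Psi_i+\sum_jJ_{ij}S_iD_j$. We iterate this inequality. For $K>\max_i\sum_jJ_{ij}$, the remainder tends to zero in $\|\cdot\|_K$, and the other terms sum to $\sum_jT_{ij}\Psi_j$. In the case of equality, we also apply the result to $-D_i$ and $-\Psi_i$.
\end{proof}

Let $\Phi$ be a $C^1$ function that belongs to $\mathcal C$ together with its partial derivatives, and set
\[
Z^\Phi(t)=\int e^{\frac12w^\top Jw+h^\top w}\,\Phi\bigl(\tfrac{\sigma(w)}2+t\bigr)dw,
\qquad
A_i^\Phi(t)=\int w_i\,e^{\frac12w^\top Jw+h^\top w}\,\Phi\bigl(\tfrac{\sigma(w)}2+t\bigr)dw .
\]
These functions are $C^1$ and belong to $\mathcal C$. The derivative in $w_i$ of the integrand of $Z^\Phi$ has integral zero, which reads
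\begin{equation}\label{eq:ibp}
-\partial_iA_i^\Phi-\sum_jJ_{ij}A_j^\Phi=h_iZ^\Phi .
\end{equation}
By Lemma~\ref{le:comparison}, we obtain the random walk representation of~\cite{BFS}:
\begin{equation}\label{eq:walk}
A_i^\Phi=\sum_jh_j\,T_{ij}Z^\Phi .
\end{equation}

\subsection{Covariance with the linear term}\label{ss:linear}

Let $\mathcal I$ be the set of increasing $C^1$ functions on $\RR^n_+$ that are bounded and have a bounded gradient. Item~1 below is a weak form of the GHS inequality, and Item~2 is a variant of the Gaussian inequality. See \cite{BFSokal,FFS} for these families of inequalities. We give full proofs, as we need Item~2 for all of~$\mathcal I$.

\begin{proposition}\label{pr:field}
Suppose that the potentials are regular, and let $h\in\RR^n_+$.
\begin{enumerate}
\item The function $\rho\mapsto m_i(\rho h,0)/\rho$ is nonincreasing on $(0,\infty)$.
\item For every $F\in\mathcal I$,
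\begin{equation}\label{eq:field}
\Cov_{h,0}\bigl(F(R),h^\top W\bigr)\le\sum_jm_j(h,0)\,\EE_{h,0}\,\partial_jF(R).
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
We set $X=\sigma(W)/2$ and $\Phi=e^{-V}$.

\noindent$\bullet$ By~\eqref{eq:walk} with the field $\rho h$,
\[
\frac{m_i(\rho h,0)}{\rho}=\sum_jh_j\int\EE_{\rho h,0}\bigl[e^{V(X)-V(X+u)}\bigr]\,\nu_{ij}(du).
\]
The quantity in brackets is a positive decreasing function of $R$. Hence Item~1 follows from Item~2 of Lemma~\ref{le:monotone}.

\noindent$\bullet$ We prove~\eqref{eq:field} when $F(r)=f(\sigma(r)/2)$, where $f$ is increasing, smooth, and bounded together with its derivatives of orders one and two. Define
\[
\bar f(t)=\frac{Z^{f\Phi}(t)}{Z^\Phi(t)}=\EE_{h,t}f(X+t),
\qquad
D_i=A_i^{f\Phi}-\bar f\,A_i^\Phi .
\]
The functions $D_i$ are $C^1$ and belong to $\mathcal C$, and $D_i(0)=Z^\Phi(0)\Cov_{h,0}(F(R),W_i)$. By Item~1 of Lemma~\ref{le:monotone} and the convexity of $V_i$,
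\begin{equation}\label{eq:fbar}
\partial_i\bar f(t)=\EE_{h,t}\,\partial_if(X+t)-\Cov_{h,t}\bigl(f(X+t),V_i'(X_i+t_i)\bigr)
\le\frac{Z^{(\partial_if)\Phi}(t)}{Z^\Phi(t)} .
\end{equation}
It follows that
\begin{align*}
-\partial_iD_i-\sum_jJ_{ij}D_j
&=h_iZ^{f\Phi}-\bar f\,h_iZ^\Phi+(\partial_i\bar f)A_i^\Phi
\tag{by~\eqref{eq:ibp}}\\
&=(\partial_i\bar f)\,m_i(h,t)\,Z^\Phi
\tag{by definition of $\bar f$ and $m_i$}\\
&\le m_i(h,t)\,Z^{(\partial_if)\Phi}
\tag{by~\eqref{eq:fbar}, as $m_i\ge0$}\\
&\le m_i(h,0)\,Z^{(\partial_if)\Phi}.
\tag{by Lemma~\ref{le:monotone}, as $\partial_if\ge0$}
\end{align*}
We apply Lemma~\ref{le:comparison}, multiply by $h_i\geq0$ and sum over $i$. The symmetry $T_{ij}=T_{ji}$ and~\eqref{eq:walk} give
\[
\sum_ih_iD_i\le\sum_jm_j(h,0)\sum_ih_iT_{ji}Z^{(\partial_jf)\Phi}=\sum_jm_j(h,0)\,A_j^{(\partial_jf)\Phi}.
\]
We evaluate at $t=0$ and divide by $Z^\Phi(0)$. Since $W_j\,\partial_jf(X)\le R_j\,\partial_jf(X)=\partial_jF(R)$, we get~\eqref{eq:field}.

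\noindent$\bullet$ For a general $F\in\mathcal I$, let $\xi$ have a smooth density with compact support in $(0,1)^n$. The functions $F_\eta(r)=\EE F\bigl((\sqrt{r_i^2+\eta^2}+\eta\xi_i)_{i}\bigr)$ are of the form just treated. As $\eta\downarrow0$, they and their gradients converge boundedly to $F$ and $\nabla F$ on $(0,\infty)^n$. So~\eqref{eq:field} passes to the limit.
\end{proof}

\subsection{Covariance with one absolute value}\label{ss:coordinate}

We first need an inequality for one-dimensional densities that are log-concave functions of the square.

\begin{lemma}\label{le:oned}
Let $Y$ be a square integrable random variable with a positive density $p$ on $(0,\infty)$, such that $x\mapsto\log p(\sqrt x)$ is concave. Then, for all $\rho>0$,
\[
0\le\Cov(\one_{Y>\rho},Y)\le p(\rho)\,\EE\bigl[Y\min(Y,\rho)\bigr].
\]
\end{lemma}

\begin{proof}
Using two independent copies of $Y$, we have
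\[
\Cov(\one_{Y>\rho},Y)=\int_0^\rho\!\!\int_\rho^\infty(b-a)\,p(a)p(b)\,db\,da\ \ge0 .
\]
For $a<\rho<b$, set $y=\sqrt{a^2+b^2-\rho^2}$. The numbers $\rho^2$ and $y^2$ lie in $[a^2,b^2]$ and have sum $a^2+b^2$. By concavity, $p(a)p(b)\le p(\rho)p(y)$. For fixed $a$, we have $(b-a)\,db\le b\,db=y\,dy$, and $y$ ranges over $(a,\infty)$. The covariance is thus at most
\[
p(\rho)\int_0^\rho\!\!\int_a^\infty y\,p(y)\,dy\,da=p(\rho)\,\EE\bigl[Y\min(Y,\rho)\bigr].\qedhere
\]
\end{proof}

The next inequality is the core of the paper.

\begin{proposition}\label{pr:key}
Let $\mu$ be given by~\eqref{eq:ferro} with box potentials. For every bounded increasing Lipschitz function $F\colon\RR^n\to\RR$ and every index $v$,
\begin{equation}\label{eq:key}
\Cov\bigl(F(R),R_v\bigr)\le\sum_jG_{vj}\,\EE\,\partial_jF(R).
\end{equation}
\end{proposition}

\begin{proof}
Since $R$ has a density, mollification shows that it suffices to treat $F\in\mathcal I$.

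\noindent$\bullet$ We first prove~\eqref{eq:key} for regular potentials and $h=0$. For $\rho>0$, write $\EE^\rho$ and $\Cov^\rho$ for the conditional expectation and covariance given $W_v=\rho$. As $\mu$ is invariant under $w\mapsto-w$, these are also the conditional expectation and covariance given $R_v=\rho$, for functions that are invariant under $w\mapsto-w$.

Given $W_v=\rho$, the other variables follow a law of the form~\eqref{eq:ferro} with the field $(\rho J_{vj})_{j\ne v}$. Set $M_j(\rho)=\EE^\rho W_j$, so that $M_v(\rho)=\rho$. By Lemma~\ref{le:monotone} and Proposition~\ref{pr:field}, each $M_j$ is nonnegative and nondecreasing, and $M_j(\rho)/\rho$ is nonincreasing. Distinguishing $y\le\rho$ from $y\ge\rho$, we deduce that
\begin{equation}\label{eq:M}
\frac{M_j(\rho)}{\rho}\min(y,\rho)\le M_j(y)\qquad\text{for all }y,\rho>0 .
\end{equation}
The density $p$ of $R_v$ satisfies
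\[
\frac1\rho\,\frac{d}{d\rho}\log p(\rho)=-V_v'(\rho^2/2)+\sum_{j\ne v}J_{vj}\frac{M_j(\rho)}{\rho}.
\]
The right-hand side is nonincreasing, so Lemma~\ref{le:oned} applies to $R_v$. Together with~\eqref{eq:M}, it yields
\begin{equation}\label{eq:kernel}
\frac{M_j(\rho)}{\rho}\Cov(\one_{R_v>\rho},R_v)\le p(\rho)\,\EE\bigl[R_vM_j(R_v)\bigr]=p(\rho)\,G_{vj}.
\end{equation}

Now let $g(\rho)=\EE^\rho F(R)$. This function is bounded, $C^1$, and nondecreasing by Lemma~\ref{le:monotone}. Applying~\eqref{eq:field} to the conditional law, we find
\begin{equation}\label{eq:gprime}
g'(\rho)=\EE^\rho\partial_vF(R)+\frac1\rho\Cov^\rho\Bigl(F(R),\sum_{j\ne v}\rho J_{vj}W_j\Bigr)
\le\sum_{j=1}^n\frac{M_j(\rho)}{\rho}\,\EE^\rho\partial_jF(R).
\end{equation}
Therefore
\begin{align*}
\Cov\bigl(F(R),R_v\bigr)=\Cov\bigl(g(R_v),R_v\bigr)
&=\int_0^\infty g'(\rho)\Cov(\one_{R_v>\rho},R_v)\,d\rho\\
&\le\sum_jG_{vj}\int_0^\infty\EE^\rho[\partial_jF(R)]\,p(\rho)\,d\rho,
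\end{align*}
by~\eqref{eq:gprime}, \eqref{eq:kernel} and $\partial_jF\ge0$. This is~\eqref{eq:key}.

\noindent$\bullet$ Next, take box potentials with domains $I_i$, and $h=0$. Extend $V_i$ affinely on both sides of $I_i$ to a convex $C^1$ function, and add $k\dist(\cdot,I_i)^2$. This gives regular potentials. As $k\to\infty$, all the expectations in~\eqref{eq:key} converge by dominated convergence.

\noindent$\bullet$ Finally, take box potentials and any $h\in\RR^n_+$. Consider the model without field that has one more variable $W_0$, with $J_{0i}=J_{i0}=h_i$, and with a potential that is $0$ for $|w_0|\in[1,1+\eta]$ and $+\infty$ otherwise. We apply~\eqref{eq:key} to it, with $F$ independent of $r_0$. Conditioning on $W_0>0$ changes neither the law of the absolute values nor the second moments. Under this conditioning, the law of $(W_1,\dots,W_n)$ converges to $\mu$ in total variation as $\eta\downarrow0$, on a fixed compact set. Hence~\eqref{eq:key} holds for $\mu$.
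\end{proof}

\section{Poincar\'e inequality and hidden convexity}\label{sec:poincare}

We turn~\eqref{eq:key} into a Poincar\'e inequality in~\S\ref{ss:criterion}, and construct a bottleneck for every quadratic function that is not block-signed in~\S\ref{ss:wells}. The main theorem follows in~\S\ref{ss:main}.

\subsection{From covariance bounds to the Poincar\'e inequality}\label{ss:criterion}

\begin{proposition}\label{pr:criterion}
Let $R$ have the density $e^{-U}$ on a compact box $B$, where $U$ is smooth on a neighborhood of $B$ and $\partial_i\partial_jU\le0$ on $B$ for $i\ne j$. Let $G$ be a symmetric matrix with nonnegative entries such that~\eqref{eq:key} holds for all $v$ and all bounded increasing Lipschitz functions $F$. Then $\CP(R)\le\lmax(G)$.
\end{proposition}

\begin{proof}
Let $(P_t)$ be the semigroup of the diffusion with drift $-\nabla U$, normally reflected in $B$ (Appendix~\ref{app:recalls}).

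\noindent$\bullet$ We show that $P_t$ maps increasing Lipschitz functions to increasing Lipschitz functions. Drive two copies $X,Y$ of the diffusion by the same Brownian motion. Then $\Delta=X-Y$ is continuous with finite variation. When $\Delta_i>0$, the coordinate $X_i$ is not at the lower end of its interval and $Y_i$ is not at the upper end, so reflection can only decrease $\Delta_i$. The drift of $\Delta_i$ is $\sum_jN_{ij}\Delta_j$, where the coefficients $N_{ij}=-\int_0^1\partial_i\partial_jU(Y+\theta\Delta)\,d\theta$ are bounded, and nonnegative for $i\ne j$. With $\Delta^+$ the vector of positive parts, we get
\[
\tfrac12\,d\|\Delta^+\|^2\le\sum_{i,j}|N_{ij}|\,\Delta_i^+\Delta_j^+\,dt\le C\|\Delta^+\|^2dt .
\]
Thus $\|\Delta^+_t\|\le e^{Ct}\|\Delta^+_0\|$, and the same holds for $-\Delta$. The diffusion is therefore an order preserving Lipschitz function of its starting point, which proves the claim.

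\noindent$\bullet$ We show that one linear function decorrelates fast enough. Fix $\lambda>\lmax(G)$. As $G$ is symmetric with nonnegative entries, $\lmax(G)$ is its spectral radius. So the vector $c=\sum_{k\ge0}\lambda^{-k}G^k(1,\dots,1)^\top$ is well defined, has positive entries, and satisfies $Gc\le\lambda c$. Let $\ell(r)=c^\top r$ and $u(t)=\Cov(P_t\ell(R),\ell(R))$. The function $P_t\ell$, extended to $\RR^n$ by projection onto $B$, is bounded, increasing and Lipschitz. By~\eqref{eq:key}, for $t>0$,
\[
u(t)\le\sum_j(Gc)_j\,\EE\,\partial_jP_t\ell(R)\le\lambda\,\EE\bigl[\nabla\ell(R)^\top\nabla P_t\ell(R)\bigr]=-\lambda u'(t).
\]
Hence $u(t)\le u(0)e^{-t/\lambda}$.

\noindent$\bullet$ Let $f$ be any Lipschitz function, and choose $K$ so large that $K\ell+f$ and $K\ell-f$ are both increasing. By the FKG inequality and the symmetry of $P_t$,
\[
0\le\Cov\bigl(P_t(K\ell+f)(R),(K\ell-f)(R)\bigr)=K^2u(t)-\Cov\bigl(P_tf(R),f(R)\bigr).
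\]
By the spectral theorem, $\Cov(P_tf(R),f(R))=\int_{[0,\infty)} e^{-t\omega}\,\nu_f(d\omega)$, where the nonnegative measure $\nu_f$ has mass $\Var f(R)$ and first moment $\EE\|\nabla f(R)\|^2$. This integral is $O(e^{-t/\lambda})$, so $\nu_f$ vanishes on $[0,1/\lambda)$. We obtain $\Var f(R)\le\lambda\,\EE\|\nabla f(R)\|^2$, and we let $\lambda\downarrow\lmax(G)$.
\end{proof}

\subsection{Two wells in the absence of block-signed form}\label{ss:wells}

\begin{lemma}\label{le:wells}
Suppose that $q$ is not block-signed. Then there are a separable convex function $\phi$ with bounded domain, numbers $\tau,\kappa>0$, and two disjoint closed balls in $(0,\infty)^n$, of radius $\tau$ and centers $z_+,z_-$, with the following property. The function $H$ in~\eqref{eq:sandwich} is finite and continuous on both balls, and
\begin{equation}\label{eq:shell}
H(r)\ge H(z_\pm)+\kappa\qquad\text{whenever }\tau/2\le\|r-z_\pm\|\le\tau .
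\end{equation}
\end{lemma}

\begin{proof}
On $\RR_+^n$, the function $\cinf\circ\sigma$ is the minimum of the polynomials $r\mapsto q(s\odot r)$, $s\in\{-1,1\}^n$. We identify equal polynomials, and call \emph{active} at a point those that attain the minimum there.

\noindent$\bullet$ We claim that, at some $\bar r\in(0,\infty)^n$, two active polynomials have different gradients. The difference of two distinct polynomials has no constant term, and its Hessian has a zero diagonal. So either this Hessian has rank at least two, or the gradient of the difference is a nonzero constant. The two gradients therefore agree only on an affine subspace of codimension at least two, or nowhere. Removing these finitely many subspaces from $(0,\infty)^n$ leaves a connected dense open set.

If the claim were false, exactly one polynomial would be active at each point of this set. By connectedness it would always be the same one, say $q(\varepsilon\odot r)$. By density, $q(\varepsilon\odot r)\le q(s\odot r)$ for all $r\in\RR_+^n$ and all $s$. Let $s$ differ from $\varepsilon$ in coordinate $i$ only. Taking $r=e_i$ gives $\varepsilon_i\delta_i\le0$, and taking $r=\rho(e_i+e_j)$ with $\rho\to\infty$ gives $\varepsilon_i\varepsilon_j\Lambda_{ij}\le0$. Thus $q$ would be block-signed.

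\noindent$\bullet$ Let $\Gamma$ be the set of gradients of the active polynomials at $\bar r$. Let $p+d$ and $p-d$ be two points of $\Gamma$ at maximal distance, so that $d\ne0$. By the Cauchy--Schwarz inequality, $p+d$ is the only maximizer of $\gamma\mapsto\gamma^\top d$ on $\Gamma$, and $p-d$ is the only minimizer. For $K>0$, define
\[
\phi_i(x)=\frac{K}{8\bar r_i^2}(x-\bar r_i^2)^2-\frac{p_i}{2\bar r_i}(x-\bar r_i^2)\quad\text{on }[0,4\bar r_i^2],
\]
and $\phi_i=+\infty$ elsewhere. Let $H_K$ be the corresponding function $H$. As $K\to\infty$, locally uniformly in $y\in\RR^n$,
\[
K\bigl(H_K(\bar r+y/K)-H_K(\bar r)\bigr)\longrightarrow\tfrac12\|y\|^2+\min_{\gamma\in\Gamma}(\gamma-p)^\top y .
\]
For some $\eta\in(0,\|d\|)$, the limit equals $\frac12\|y\mp d\|^2-\frac12\|d\|^2$ on the closed ball of radius $\eta$ about $\pm d$. For $K$ large, the lemma thus holds with $z_\pm=\bar r\pm d/K$, $\tau=\eta/K$ and $\kappa=\eta^2/(16K)$.
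\end{proof}

\subsection{Equivalence between block-signed form and Poincar\'e inequality}\label{ss:main}

\begin{theorem}\label{th:main}
For a quadratic function $q$ on $\RR^n$, the four statements below are equivalent.
\begin{enumerate}
\item The function $q$ is block-signed.
\item The conditional infimum $\cinf$ is convex.
\item For every $\beta>0$ and every separable convex $\phi$ such that $(\beta,\phi)$ is admissible,
\begin{equation}\label{eq:main}
\CP(R)\le\lmax(G).
\end{equation}
\item For every separable convex $\phi$ whose domain is bounded with nonempty interior, we have $\limsup_{\beta\to\infty}\beta^{-1}\log\CP(R)\le0$.
\end{enumerate}
\end{theorem}

The equivalence of Items~1 and~2 is the theorem of~\cite[\S3.1]{CDL}. We recover it along the way.

\begin{proof}
Item~1 implies Item~2 by~\eqref{eq:cinf}. Item~3 implies Item~4, because $G$ stays bounded when the domain of $\phi$ is bounded.

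\noindent$\bullet$ We prove that Item~1 implies Item~3, with $\mu$ written as in~\eqref{eq:ferro}. For box potentials, the hypotheses of Proposition~\ref{pr:criterion} hold by~\eqref{eq:griffiths} and Proposition~\ref{pr:key}, which gives~\eqref{eq:main}.

In general, the domain of each $V_i$ has nonempty interior, since $Z>0$. We exhaust this interior by compact intervals, on each of which $V_i$ is a uniform limit of smooth convex functions. This yields measures $\mu_k$ with box potentials such that $\int(1+\|w\|^2)\,d|\mu_k-\mu|\to0$. For a fixed Lipschitz function $f$, the quantities $\Var f(R)$, $\EE\|\nabla f(R)\|^2$ and $G$ all converge. So~\eqref{eq:main} holds for $\mu$.

\noindent$\bullet$ Suppose that Item~1 fails, and take $\phi$ and the two balls from Lemma~\ref{le:wells}. By~\eqref{eq:shell}, $H$ has a local minimizer in the interior of each ball. If $\cinf+\phi$ were convex, these two points would be global minimizers joined by a path of global minimizers, because $\sigma$ is a homeomorphism of $\RR_+^n$. This path would cross a shell in~\eqref{eq:shell}, which is impossible. So Item~2 fails.

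For each $\beta$, one of the two balls, with center $z$, contains $R$ with probability at most $1/2$. Let $f$ be the $(2/\tau)$-Lipschitz radial function equal to $1$ for $\|r-z\|\le\tau/2$ and to $0$ for $\|r-z\|\ge\tau$. We have $H\le H(z)+\kappa/2$ on a neighborhood of $z$. By~\eqref{eq:sandwich} and~\eqref{eq:shell}, there are constants $c,C>0$, independent of $\beta$, such that
\begin{align*}
\Var f(R)&\ge\mu\bigl(f(R)=0\bigr)\,\mu\bigl(f(R)=1\bigr)\ge cZ^{-1}e^{-\beta(H(z)+\kappa/2)},\\
\EE\|\nabla f(R)\|^2&\le CZ^{-1}e^{-\beta(H(z)+\kappa)} .
\end{align*}
Hence $\CP(R)\ge(c/C)e^{\beta\kappa/2}$, and Item~4 fails.
\end{proof}

Inequality~\eqref{eq:main} is optimal up to a factor of two. Indeed, for a standard Gaussian variable, truncations of $f(r)=r^2$ give $\CP(R)\ge1/2$.

\paragraph{Comparison with \cite{KLS}.}
When $\delta=0$, the matrix $G$ is the covariance matrix of $W$. Inequality~\eqref{eq:main} then has the form that Kannan, Lov\'asz and Simonovits proposed for log-concave measures. Here it holds with constant one and without log-concavity, but only for test functions that are even in each coordinate. Example~\ref{ex:wells} shows that some such restriction is needed.

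\paragraph{Comparison with \cite{BD,BCS}.}
Bauerschmidt and Dagallier~\cite{BD} bound the log-Sobolev constant of $\varphi^4$ measures in terms of their susceptibility. Buchholz, Cotar and Schweiger~\cite{BCS} prove a dimension-free Poincar\'e inequality for another class of non-log-concave measures. These results concern the whole field. In our setting, no bound for the whole field can be uniform in the temperature, again by Example~\ref{ex:wells}. By contrast, \eqref{eq:main} bounds $\CP(R)$ by the susceptibility $\max_i\sum_j|G_{ij}|$ itself, and by $n$ when the variables lie in $[-1,1]$, at all temperatures.

\section{Sampling and integration}\label{sec:sampling}

The algorithms are given in~\S\ref{ss:algorithm}. In~\S\ref{ss:hard}, we show that integration, unlike the minimization problem~\eqref{eq:problem}, becomes hard when $\phi$ is not separable.

\subsection{Polynomial-time algorithms}\label{ss:algorithm}

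We count arithmetic operations, exponentials and evaluations of the $\phi_i$ at unit cost.

\begin{theorem}\label{th:algorithm}
Let $q$ be block-signed. Let each $\phi_i$ be convex and Lipschitz on its domain $[a_i^2,b_i^2]$, where $0\le a_i<b_i\le1$. Let $\beta>0$, and let $L\ge1$ be given with
\[
\beta\Bigl(|\delta_i|+2\sum_j|\Lambda_{ij}|+2\operatorname{Lip}(\phi_i)\Bigr)\le L\qquad\text{for all }i .
\]
For $\zeta\in(0,1)$, there are randomized algorithms, running in time polynomial in $n$, $L$ and $1/\zeta$, that return
\begin{enumerate}
\item a point whose law is within $\zeta$ of $\mu$ in total variation;
\item a number that lies in $[(1-\zeta)Z,(1+\zeta)Z]$ with probability at least $3/4$.
\end{enumerate}
\end{theorem}

We discretize the box $B=\prod_i[a_i,b_i]$. Set $\eta=\zeta/(8nL)$, and cut $[a_i,b_i]$ into $\max(1,\lfloor(b_i-a_i)/\eta\rfloor)$ intervals of equal length $\eta_i$. Then $\eta_i<2\eta$, and $\eta_i\ge\eta$ unless there is only one interval. Let $\cK$ be the set of centers of the resulting cells. On $\cK\times\{-1,1\}^n$, define the probability $\hat\mu(k,s)\propto e^{-\cH(s\odot k)}$, and let $\hat\pi$ be its marginal on $\cK$.

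For each $s$, the function $r\mapsto\cH(s\odot r)$ is $L$-Lipschitz on $B$ for the norm $\|\cdot\|_1$. This has two consequences. First,
\begin{equation}\label{eq:ratio}
\hat\mu(k',s)\le e^{L\|k-k'\|_1}\hat\mu(k,s),\qquad\hat\pi(k')\le e^{L\|k-k'\|_1}\hat\pi(k).
\end{equation}
Second, if $(k,s)$ has law $\hat\mu$ and $r$ is uniform in the cell of $k$, then the density of $s\odot r$ is within a factor $e^{\pm\zeta/4}$ of that of $\mu$.

Theorem~\ref{th:main} gives $\CP(R)\le\operatorname{tr}G\le n$. The next lemma transfers this bound to the grid, and is proved in Appendix~\ref{app:grid}.

\begin{lemma}\label{le:grid}
Under the assumptions of Theorem~\ref{th:algorithm}, every $g\colon\cK\to\RR$ satisfies $\Var_{\hat\pi}g\le9n\eta^{-2}\mathcal E(g)$, where
\[
\mathcal E(g)=\sum_j\ \sum_{k\in\cK:\ k+\eta_je_j\in\cK}\hat\pi(k)\bigl(g(k+\eta_je_j)-g(k)\bigr)^2 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:algorithm}]
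$\bullet$ Consider the Markov chain on $\cK$ that, from $k$, stays put with probability $1/2$, and otherwise proceeds as follows.
\begin{enumerate}
\item[(a)] Draw $s$ from the conditional law $\hat\mu(\cdot\mid k)$.
\item[(b)] Draw $k'$ uniformly among the $2n$ points $k\pm\eta_je_j$.
\item[(c)] If $k'\in\cK$, move to $k'$ with probability $\min(1,e^{\cH(s\odot k)-\cH(s\odot k')})$.
\end{enumerate}
For neighbors $k,k'$, its transition matrix $P$ satisfies
\[
\hat\pi(k)P(k,k')=\frac1{4n}\sum_s\min\bigl(\hat\mu(k,s),\hat\mu(k',s)\bigr)\ge\frac{e^{-1/4}}{4n}\hat\pi(k)\ge\frac{\hat\pi(k)}{6n},
\]
by~\eqref{eq:ratio}. So the chain is lazy and reversible, and by Lemma~\ref{le:grid} its spectral gap is at least $\eta^2/(54n^2)$. Also $\min\hat\pi\ge\eta^ne^{-nL}$. By the standard spectral bound \cite[Chapter~12]{LP}, from any starting point the chain is within $\zeta/4$ of $\hat\pi$ after
\[
N=\Bigl\lceil54n^2\eta^{-2}\bigl(nL+n\log(1/\eta)+\log(4/\zeta)\bigr)\Bigr\rceil
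\]
steps. We then perform (a) once more, draw $r$ uniformly in the cell of $k$, and return $s\odot r$. The law of the output is within $\zeta/2$ of $\mu$.

It remains to implement (a). A vector $\varepsilon$ as in Definition~\ref{de:block} is found by a graph search \cite[Appendix~A]{CDL}. Given $k$, the vector $\varepsilon\odot s$ follows an Ising model with nonnegative couplings and fields, which one additional spin turns into a ferromagnetic model without field. Such a model can be sampled within total variation $\zeta/(2N+2)$ in time polynomial in $n$ and $N/\zeta$ \cite{JS,RW}. The at most $N+1$ calls add at most $\zeta/2$ to the error. This proves Item~1.

\noindent$\bullet$ For Item~2, we use the usual annealing scheme. Let $Z_\theta$ be the integral of $e^{-\theta\cH}$ over the domain of $\cH$, so that $Z_0=2^n\prod_i(b_i-a_i)$ and $Z_1=Z$. The oscillation of $\cH$ on its domain is at most $M=\lceil2nL\rceil$. For $l=0,\dots,M-1$, the ratio $Z_{(l+1)/M}/Z_{l/M}$ is the expectation of $e^{-\cH/M}$ at inverse temperature $l\beta/M$. The values of this random variable lie within a factor $e$ of each other. By Item~1 (or direct sampling when $l=0$) and Hoeffding's inequality, polynomially many samples estimate the ratio with relative error $\zeta/(2M)$ and failure probability $1/(4M)$. We return the product of $Z_0$ and these estimates.
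\end{proof}

\paragraph{Comparison with \cite{JS,SG,BT}.}
The theorem of Jerrum and Sinclair concerns the limit $a_i\uparrow b_i$, and we use it as a subroutine. A much faster Ising sampler is given in~\cite{FGZ}. The classical way to pass from Ising spins to continuous spins is to approximate each continuous spin by a weighted sum of ferromagnetically coupled Ising spins, as Simon and Griffiths~\cite{SG} did for $\varphi^4$. This requires the Lee--Yang property: the Fourier transform of the single-site measure must have only real zeros. Theorem~\ref{th:algorithm} has no such requirement. For instance, it covers the single-site measures $e^{-cw^2}\one_{[-1,1]}(w)\,dw$ for all $c$, whereas Newman's classification~\cite{Newman} shows that the Lee--Yang property fails for some $c>0$. The idea of alternating a global update of the signs with local updates of the field is due to Brower and Tamayo~\cite{BT}, who used it numerically.

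\subsection{Hardness for nonseparable convex functions}\label{ss:hard}

\begin{proposition}\label{pr:hard}
Let $q=0$ and $\beta=1$. Consider explicitly given convex piecewise linear functions $\phi$, not necessarily separable, whose domain is a box in $[0,1]^n$ and whose Lipschitz constant is polynomial in $n$. It is NP-hard to approximate $Z=\int e^{-\phi(\sigma(w))}dw$ within a factor of two.
\end{proposition}

\begin{proof}
We reduce from max-cut. Take a graph with $\nu$ vertices and $m\ge1$ edges, orient the edges arbitrarily, and set $M=\nu^2$. We use a box in $[0,9]^n$, since dividing $w$ by $3$ only multiplies $Z$ by a known factor.

Each vertex $u$ has a variable with square $y_u\in[1,2]$. Each edge $uv$ has, for each sign $\pm$, $M$ variables with squares $x\in[2,5]$. Each of the latter contributes to $\phi$ the convex term
\[
Mm\,\dist\bigl(x-c,[0,1]\bigr),\qquad\text{where } c=3\pm(y_u-y_v)\in[2,4].
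\]
The image of the Lebesgue measure under $w\mapsto w^2$ is $x^{-1/2}dx$. Integrating out one edge variable therefore gives a number between $I(c)$ and $I(c)+2/(Mm)$, where
\[
I(c)=\int_c^{c+1}x^{-1/2}dx=\frac2{\sqrt c+\sqrt{c+1}}\ge\frac25 .
\]
Hence, up to a factor between $1$ and $(1+5/(Mm))^{2Mm}\le e^{10}$, $Z$ equals
\[
\int_{[1,2]^\nu}e^{M\Theta(y)}\prod_uy_u^{-1/2}\,dy,\qquad\Theta(y)=\sum_{uv}\theta(y_u-y_v),\quad\theta(d)=\log\bigl(I(3+d)I(3-d)\bigr).
\]
On $[-1,1]$, the function $\theta$ is even, strictly convex and $\frac12$-Lipschitz. So $\Theta$ attains its maximum at a vertex of the cube, and
\[
\max\Theta=m\,\theta(0)+\bigl(\theta(1)-\theta(0)\bigr)\,\mathrm{maxcut},\qquad\theta(1)>\theta(0).
\]
On the subcube of side $1/(Mm)$ at that vertex, $M\Theta\ge M\max\Theta-1$. We conclude that $\log Z=\nu^2\max\Theta+O(\nu\log\nu)$. For large $\nu$, an approximation of $Z$ within a factor of two determines the size of the maximum cut.
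\end{proof}

\section{The S-procedure at positive temperature}\label{sec:S}

We now add one constraint that couples the variables, such as a trust region:
\[
Q(w)=\sum_i\gamma_iw_i^2-b\le0,\qquad\gamma\in\RR^n,\ b\in\RR .
\]
In optimization, the S-procedure replaces the constraint by a penalty $\alpha Q$ with $\alpha\ge0$, and asks whether anything is lost (see \cite[Sect.~4]{CDL}). In probability, the same replacement gives the Chernoff bound $\mu(Q\le0)\le\EE e^{-\alpha Q(W)}$, and a duality gap corresponds to a loss that is exponential in $\beta$. Under a quantitative Slater condition, we show that the loss is polynomial.

\begin{proposition}\label{pr:S}
Let $q$ be block-signed, and let $(\beta,\phi)$ be admissible with $\mu$ supported in $[-1,1]^n$. Suppose that $\mu(Q\le-\tau)\ge e^{-\kappa}$ for some $\tau,\kappa>0$. Then there is $\alpha\in[0,\kappa/\tau]$ such that
\[
\mu(Q\le0)\le\EE e^{-\alpha Q(W)}\le\bigl(6+44\,n\,\alpha^2\|\gamma\|^2\bigr)\,\mu(Q\le0).
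\]
\end{proposition}

\begin{proof}
The first inequality holds for all $\alpha\ge0$. If $\mu(Q\le0)\ge1/2$, we take $\alpha=0$. Otherwise, let $\mu_\alpha$ be the probability proportional to $e^{-\alpha Q}\mu$. For $\alpha=\kappa/\tau$, the integral of $e^{-\alpha Q}$ against $\mu$ is at least $1$ over $\{Q\le0\}$, and at most $1$ over $\{Q>0\}$. By continuity, there is $\alpha\in(0,\kappa/\tau]$ with $\mu_\alpha(Q\le0)=1/2$.

The measure $\mu_\alpha$ is again a Gibbs measure with a separable convex term, so Theorem~\ref{th:main} bounds its constant $\CP(R)$ by $n$. We apply this to $f=\min(1,\max(0,-\alpha Q))$, which is a $2\alpha\|\gamma\|$-Lipschitz function of $R\in[0,1]^n$. With $u=\mu_\alpha(-1/\alpha<Q\le0)$, we get
\[
\tfrac12\bigl(\tfrac12-u\bigr)\le\Var_{\mu_\alpha}f\le4n\alpha^2\|\gamma\|^2u,
\qquad\text{hence}\qquad
\frac1u\le2+16n\alpha^2\|\gamma\|^2 .
\]
Finally, $\mu(Q\le0)=\EE e^{-\alpha Q(W)}\int_{Q\le0}e^{\alpha Q}d\mu_\alpha\ge(u/e)\,\EE e^{-\alpha Q(W)}$.
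\end{proof}

\begin{corollary}
Under the assumptions of Theorem~\ref{th:algorithm} and Proposition~\ref{pr:S}, with $\kappa/\tau$ given, the conditional law $\mu(\cdot\mid Q\le0)$ can be sampled within total variation $\zeta$ in time polynomial in $n$, $L$, $\|\gamma\|$, $|b|$, $\kappa/\tau$ and $1/\zeta$.
\end{corollary}

\begin{proof}
Draw $\alpha$ uniformly in $[0,1+\kappa/\tau]$, draw $w$ from $\mu_\alpha$, and accept with probability $e^{\alpha Q(w)}\one_{Q(w)\le0}$. Whatever $\alpha$ is, an accepted point has law $\mu(\cdot\mid Q\le0)$. Given $\alpha$, the probability of acceptance is $\mu(Q\le0)/\EE e^{-\alpha Q(W)}$. Its logarithm is $(\|\gamma\|_1+|b|)$-Lipschitz in $\alpha$, so by Proposition~\ref{pr:S} its average is at least inverse polynomial. Polynomially many trials therefore suffice. In each of them, $\mu_\alpha$ is sampled to inverse polynomial accuracy by Theorem~\ref{th:algorithm}, with $L+2\alpha\|\gamma\|$ in place of $L$.
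\end{proof}

\section{Conclusion}\label{sec:conclusion}

The block-signed form was introduced as the condition under which minimizing over the signs produces a convex function. We have shown that it is also the exact condition under which summing over the signs produces a law satisfying the Poincar\'e inequality~\eqref{eq:main}, for every separable convex term and at every temperature. For bounded Lipschitz data, this gives polynomial-time sampling and integration, and the S-procedure with one strictly feasible diagonal constraint survives with a polynomial loss.

Three questions remain open. The best universal constant in~\eqref{eq:main} lies between $1/2$ and $1$. Our algorithms are polynomial in $\beta$, and one may hope for a dependence on $\log\beta$. Finally, between one coupling constraint (Sect.~\ref{sec:S}) and arbitrarily many (Proposition~\ref{pr:hard}) lies the case of a fixed number of constraints, which we have not settled.

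\appendix

\section{Proof of Lemma~\ref{le:grid}}\label{app:grid}

Let $\hat R$ be a uniform point in the cell of a center drawn from $\hat\pi$. Its density is within a factor $e^{\pm1/4}$ of that of $R$. Since $\Var Y=\min_c\EE(Y-c)^2$, we have $\CP(\hat R)\le e^{1/2}\CP(R)\le2n$.

For almost every $r\in\RR^n$, let $[r]$ be the nearest point of $\cK$. Let $\xi$ be uniform on $\prod_j[-\eta_j/2,\eta_j/2]$, and set $f(r)=\EE\,g([r+\xi])$. This is the multilinear interpolation of $g$, and it is Lipschitz. Let $\xi^{-j}$ be $\xi$ with coordinate $j$ set to zero, and $\xi^{\le j}$ be $\xi$ with the coordinates after $j$ set to zero. Consider the random sets
\begin{align*}
E_j(r)&=\bigl\{[r+\xi^{-j}-\eta_je_j/2],\ [r+\xi^{-j}+\eta_je_j/2]\bigr\},\\
E'_j(r)&=\bigl\{[r+\xi^{\le j-1}],\ [r+\xi^{\le j}]\bigr\}.
\end{align*}
Each is either a single point or an edge $\{k,k+\eta_je_j\}$ of the grid. With $\operatorname{osc}g$ the oscillation of $g$ on a set, we have almost everywhere
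\begin{equation}\label{eq:osc}
|\partial_jf(r)|\le\eta^{-1}\,\EE\operatorname{osc}g\bigl(E_j(r)\bigr),
\qquad
|f(r)-g([r])|\le\sum_j\EE\operatorname{osc}g\bigl(E'_j(r)\bigr).
\end{equation}
In the first inequality, both sides vanish if there is only one interval in direction $j$, and $\eta_j\ge\eta$ otherwise.

Suppose for a moment that $r$ is uniform in $B$. Adding $\xi_i$ moves coordinate $i$ of $[r]$ to each existing neighbor with probability $1/8$, so it preserves the uniform law of that coordinate. By independence of the coordinates, each of $E_j(r)$ and $E'_j(r)$ equals a given edge $\{k,k+\eta_je_j\}$ with probability at most $1/|\cK|$. On that event, $\|[r]-k\|_1\le2n\eta$. The density of $\hat R$ with respect to the uniform law on $B$ is $|\cK|\hat\pi([r])$, which is then at most $2|\cK|\hat\pi(k)$ by~\eqref{eq:ratio}. So each of $E_j(\hat R)$ and $E'_j(\hat R)$ equals that edge with probability at most $2\hat\pi(k)$.

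By~\eqref{eq:osc} and the Cauchy--Schwarz inequality, we obtain
\[
\EE\|\nabla f(\hat R)\|^2\le2\eta^{-2}\mathcal E(g),\qquad\EE\bigl(f(\hat R)-g([\hat R])\bigr)^2\le2n\,\mathcal E(g).
\]
As $[\hat R]$ has law $\hat\pi$ and $\eta\le1/8$, we conclude that
\[
\Var_{\hat\pi}g\le2\Var f(\hat R)+4n\,\mathcal E(g)\le(8n\eta^{-2}+4n)\,\mathcal E(g)\le9n\eta^{-2}\mathcal E(g).
\]

\section{Recalls on correlation inequalities and reflected diffusions}\label{app:recalls}

\paragraph{Griffiths inequalities \cite{Griffiths,KS}.}
Consider the probability on $\{-1,1\}^n$ proportional to $\exp(\sum_{i<j}K_{ij}s_is_j+\sum_ik_is_i)$, with all $K_{ij},k_i\ge0$. The expectations of $s_i$ and of $s_is_j$ are nonnegative and increasing in $(K,k)$.

\paragraph{FKG inequality \cite{FKG,KR80}.}
Let $p$ be a probability density on a product of intervals, such that $p(r\vee r')p(r\wedge r')\ge p(r)p(r')$ for all $r,r'$. Then any two increasing square integrable functions have nonnegative covariance. The hypothesis holds when $\log p$ is the sum of a separable function and of a smooth function with nonnegative mixed second derivatives.

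\paragraph{Reflected diffusion \cite{Tanaka,BH}.}
Let $e^{-U}$ be a probability density on a compact box $B$, with $U$ smooth on a neighborhood of $B$. For a given Brownian motion $(\mathsf B_t)$ and any starting point in $B$, the equation
\[
dX_t=-\nabla U(X_t)\,dt+\sqrt2\,d\mathsf B_t+dK^-_t-dK^+_t
\]
has a unique strong solution in $B$. Here the coordinates $K_i^-$ and $K_i^+$ are continuous and nondecreasing, and grow only when $X_i$ is at the lower, respectively upper, end of its interval. The semigroup of $X$ is self-adjoint on $L^2(B,e^{-U})$, and its Dirichlet form is $\int_B\nabla f^\top\nabla g\,e^{-U}$ on $H^1(B)$.

\end{document}
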